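# A Short Convergence Proof for a Subgradient Projection Method in Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the theorem of Lara, Marcavillaca and Thang on the convergence of their subgradient projection method to an efficient point. We assume that some feasible point is at least as good as every iterate in every objective, that the selected strong subgradients are bounded, and that the stepsizes $\alpha_k$ and relaxation parameters $\rho_k$ satisfy $\alpha_k\to0$ and $\sum_k\rho_k\alpha_k=+\infty$. The proof is a single contraction estimate and needs neither square summability nor quasi-Fejér convergence. Separately, we show that the original hypotheses, read word for word, are incompatible, and that our first assumption cannot be omitted.

**KEYWORDS**

Multiobjective optimization; Subgradient methods; Strong subdifferential; Strongly quasiconvex functions.

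## 1. Introduction

Consider a nonempty closed convex set $K\subseteq\mathbb R^n$, $n\ge1$, a mapping $F=(f_1,\dots,f_m):K\to\mathbb R^m$, and the problem

$$\min_{x\in K}F(x).\tag{MOP}$$

Vectors are compared componentwise. A point $z\in K$ is *efficient* if no $y\in K$ satisfies both $F(y)\le F(z)$ and $F(y)\ne F(z)$.

Subgradient methods for quasiconvex objectives are studied in [5] for $m=1$ and in [2,11] for several objectives. For strongly quasiconvex functions [8], the strong subdifferential of [3] led to the scalar method of [1], which Lara, Marcavillaca and Thang [6] extended to (MOP). Recent scalar results with Clarke subgradients and particular stepsizes appear in [4,7].

The main result of [6], Theorem 3.6, asserts that the iterates $x^k$ converge to an efficient point. It is presented and proved there for the case in which

$$\Omega:=\{z\in K:\ F(z)\le F(x^k)\ \text{ for all }k\ge0\}$$

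is nonempty. That proof imports an inequality for strong subgradients, derives a refined one-step estimate, sums it using a square summability condition, and passes from a convergent weighted series to the convergence of the iterates.

In this note we avoid the summation and everything it requires. For $z\in\Omega$ and $\varepsilon>0$, the excess of $\|x^k-z\|^2$ over $\varepsilon$ eventually contracts at every step, which gives convergence of the whole sequence at once. Besides $\Omega\neq\emptyset$, this needs only bounded selected subgradients, $\alpha_k\to0$ and $\sum_k\rho_k\alpha_k=+\infty$. The device is classical for numerical recursions (see [9, Section 2.2] and [10, Lemma 2.5]). Our observation is that it yields the theorem directly from the definitions, under weaker assumptions.

Section 2 fixes the definitions. Section 3 contains the algorithm and the complete convergence proof. Section 4, which that proof does not use, explains how our hypotheses relate to the printed ones and settles the word-for-word statement of [6, Theorem 3.6] as well. Section 5 concludes.

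## 2. Preliminaries and Basic Definitions

We write $P_K$ for the Euclidean projection onto $K$. It is nonexpansive and fixes every point of $K$.

Let $\beta,\gamma>0$. A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma$ if, for all $x,y\in K$ and $t\in[0,1]$,

$$h(x+t(y-x))\le\max\{h(y),h(x)\}-t(1-t)\frac\gamma2\|y-x\|^2 .$$

For any $h:K\to\mathbb R$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(x)$ at $x\in K$ (see [3]) consists of the vectors $\xi$ such that, for all $y\in K$ and $t\in[0,1]$,

$$\max\{h(y),h(x)\}\ge h(x)+\frac t\beta\langle\xi,y-x\rangle+\frac t2\Big(\gamma-\frac t\beta-t\gamma\Big)\|y-x\|^2.\tag{2.1}$$

If $h(y)\le h(x)$, the function values in (2.1) cancel. Dividing by $t$ and letting $t\downarrow0$ gives

$$\xi\in\partial^K_{\beta,\gamma}h(x),\ \ y\in K,\ \ h(y)\le h(x)\quad\Longrightarrow\quad 2\langle\xi,x-y\rangle\ge\beta\gamma\|x-y\|^2.\tag{2.2}$$

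This is the inequality of [3, Proposition 40]. As the derivation shows, it holds for every $h$.

## 3. A Subgradient Method

Fix $\beta,\gamma_1,\dots,\gamma_m>0$ and put $\gamma:=\min_i\gamma_i$.

### 3.1. The Algorithm

The following is the method of [6], with slightly wider parameter ranges.

**Algorithm 1.**

**Step 0.** Choose $x^0\in K$ and put $k=0$.

**Step 1.** Select $\xi_i^k\in\partial^K_{\beta,\gamma_i}f_i(x^k)$ for $i=1,\dots,m$, and put $\eta_k:=\max_i\|\xi_i^k\|$. Stop if $\eta_k=0$.

**Step 2.** Choose $\alpha_k>0$, $\rho_k\in\,]0,1]$ and weights $\lambda_i^k\ge0$ with $\sum_i\lambda_i^k=1$. Put

$$g^k:=\frac1{\eta_k}\sum_{i=1}^m\lambda_i^k\xi_i^k,\qquad x^{k+1}:=(1-\rho_k)x^k+\rho_kP_K(x^k-\alpha_kg^k).$$

Increase $k$ by one and return to Step 1.

All iterates lie in $K$, by convexity. If some $\xi_i^k$ vanishes, then (2.2) shows that $x^k$ is the unique minimizer of $f_i$ on $K$, so $x^k$ is efficient. We therefore consider only infinite sequences.

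For comparison, these are the hypotheses of [6, Theorem 3.6].

- **(A1)** Each $f_i$ is proper, lower semicontinuous (lsc) and strongly quasiconvex on $K$ with modulus $\gamma_i$.
- **(A2)** Every sequence $\{z^k\}_k$ of non-efficient points admits a point $z$ with $F(z)\le F(z^k)$ for all $k$. (Points are taken in $K$, where $F$ is defined.)
- **(C1)** Regarded as an extended-valued function on $\mathbb R^n$, each $f_i$ satisfies $K\subseteq\operatorname{int}\operatorname{dom}f_i$.
- **(C2)** For some $M>0$, one has $\|\xi\|\le M$ for all $i$, all $x\in K$ and all $\xi\in\partial^K_{\beta,\gamma_i}f_i(x)$.
- **(C3)** $\rho_k\alpha_k<M/(\beta\gamma)$, $\sum_k\rho_k\alpha_k=+\infty$, $\sum_k\rho_k\alpha_k^2<+\infty$, and $\delta<\rho_k<1$ for a fixed $\delta>0$. (In [6], the bound $\rho_k>\delta$ is part of the algorithm.)

### 3.2. Convergence Analysis

**Theorem 3.1.** *Let $\{x^k\}_k$ be an infinite sequence generated by Algorithm 1. Suppose that $\Omega\ne\emptyset$, that $\eta_k\le M$ for some $M>0$ and all $k$, and that*

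$$\alpha_k\to0,\qquad\sum_{k=0}^\infty\rho_k\alpha_k=+\infty .$$

*Then $\Omega$ consists of a single point, this point is efficient, and $\{x^k\}_k$ converges to it.*

**Proof.** Take any $z\in\Omega$, and put $u_k:=\|x^k-z\|^2$ and $c:=\beta\gamma/M$. We have $\|g^k\|\le1$. Applying (2.2) to each $f_i$ at $x=x^k$, $y=z$ and averaging gives $2\langle g^k,x^k-z\rangle\ge cu_k$. Since $\|\cdot\|^2$ is convex and $P_K$ is nonexpansive,

$$u_{k+1}\le(1-\rho_k)u_k+\rho_k\|x^k-z-\alpha_kg^k\|^2\le u_k-\rho_k\alpha_k(cu_k-\alpha_k).\tag{3.1}$$

Given $\varepsilon>0$, choose $N$ such that $\alpha_k\le\min\{c\varepsilon,1/c\}$ for all $k\ge N$. For these $k$, (3.1) yields

$$u_{k+1}-\varepsilon\le(1-c\rho_k\alpha_k)(u_k-\varepsilon).\tag{3.2}$$

Since $0\le1-c\rho_k\alpha_k\le e^{-c\rho_k\alpha_k}$, iterating (3.2) gives

$$u_k\le\varepsilon+u_N\exp\Big(-c\sum_{j=N}^{k-1}\rho_j\alpha_j\Big)\longrightarrow\varepsilon\qquad(k\to\infty).$$

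As $\varepsilon$ is arbitrary, $x^k\to z$. As $z\in\Omega$ is arbitrary, $\Omega=\{z\}$. Finally, any $y\in K$ with $F(y)\le F(z)$ belongs to $\Omega$ and hence equals $z$, so $z$ is efficient. $\square$

**Corollary 3.2.** *Let $\{x^k\}_k$ be an infinite sequence generated by Algorithm 1. Assume (C3), and assume the bound in (C2) at least for the selected subgradients. Then $\{x^k\}_k$ converges to an efficient point in each of the following cases:*

*(a) $\Omega\neq\emptyset$;*

*(b) (A2) holds and at most finitely many indices $k$ give an efficient $x^k$.*

**Proof.** By (C3), $\delta\alpha_k^2\le\rho_k\alpha_k^2\to0$, so (a) follows from Theorem 3.1. In case (b), discard an initial segment so that no remaining iterate is efficient. By (A2), the set $\Omega$ of the remaining sequence is nonempty, and (a) applies. $\square$

Part (a) is [6, Theorem 3.6] in the sense in which it is announced and proved there, since (A2) enters that proof only through the assertion $\Omega\ne\emptyset$.

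**Remark 1.** (i) Inequality (3.1) is a cruder form of [6, (3.14)], and the final deduction of efficiency is taken from [6]. Scalar recursions of the same kind are solved for particular stepsizes in [4, Theorem 1] and [7, Theorem 4.1].

(ii) The main saving is (3.2), which replaces the argument of [6, Proposition 3.5]. There, summation gives $\sum_k\rho_k\alpha_ku_k<+\infty$. By itself this implies only $\liminf_ku_k=0$, and a quasi-Fejér argument is needed in addition to show that $\lim_k u_k$ exists. The proof above needs neither step. It also dispenses with the exact identity for the norm of a convex combination and with the term $\|x^{k+1}-x^k\|^2$ carried through [6, Proposition 3.4].

(iii) Theorem 3.1 does not use (A1), (C1) or square summability. The role of (A1) is to guarantee that Step 1 can be carried out [3, Corollary 38(a)]. No compactness is used either, so the same proof gives norm convergence in any real Hilbert space.

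## 4. The Assumptions and Examples

### 4.1. The Bound on the Subgradients

We bounded only the selected subgradients because (C2) asks for too much.

**Proposition 4.1.** *Let $h:K\to\mathbb R$ be lsc and strongly quasiconvex with modulus $\gamma>0$, and suppose that $\partial^K_{\beta,\gamma}h(x^0)\ne\emptyset$ for some $x^0\in K$. Then $\bigcup_{x\in K}\partial^K_{\beta,\gamma}h(x)$ is unbounded.*

**Proof.** By (2.2) and the Cauchy–Schwarz inequality,

$$\xi\in\partial^K_{\beta,\gamma}h(x),\ \ y\in K,\ \ h(y)\le h(x)\quad\Longrightarrow\quad\|x-y\|\le\frac{2\|\xi\|}{\beta\gamma}.\tag{4.1}$$

Hence the closed set $\{y\in K:h(y)\le h(x^0)\}$ is bounded, and $h$ has a minimizer $x^*$ on $K$.

Let $w\in\mathbb R^n$. Since $h$ is lsc and bounded below, $h+\frac1{2\beta}\|\cdot-w\|^2$ attains its minimum over $K$ at some $x$. Comparing $x$ with $x+t(y-x)$, where $y\in K$ and $t\in[0,1]$, and using strong quasiconvexity, we get

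$$h(x)\le\max\{h(y),h(x)\}-t(1-t)\frac\gamma2\|y-x\|^2-\frac t\beta\langle w-x,y-x\rangle+\frac{t^2}{2\beta}\|y-x\|^2 .$$

This is (2.1) for $\xi:=w-x$, so $\xi\in\partial^K_{\beta,\gamma}h(x)$ (this inclusion is due to [3, Proposition 36]). By (4.1) with $y=x^*$,

$$\|w-x^*\|\le\|\xi\|+\|x-x^*\|\le\Big(1+\frac2{\beta\gamma}\Big)\|\xi\|.$$

Letting $\|w\|\to\infty$ proves the claim. $\square$

Thus no run of Algorithm 1 satisfies both (A1) and (C2). In particular, the word-for-word statement of [6, Theorem 3.6] is true, including the case not covered by Corollary 3.2, but it is true vacuously. Its substance is Corollary 3.2(a), because the argument in [6] also applies (C2) only to the selected subgradients.

### 4.2. The Condition $\Omega\neq\emptyset$

The next example shows that the hypotheses of Theorem 3.1 can be met. It also shows that, once only the selected subgradients are required to be bounded, $\Omega\neq\emptyset$ can be neither omitted nor replaced by (A2).

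**Example 4.2.** On an interval $K\subseteq\mathbb R$, let $f_1(x)=x^2$ and $f_2(x)=(x-1)^2$, with $\beta=\frac12$ and $\gamma_1=\gamma_2=2$. Then (A1) and (C1) hold. For $h(x)=(x-a)^2$ and $t\in[0,1]$,

$$\max\{h(y),h(x)\}\ge h(x)+t\,(h(y)-h(x))=h(x)+2t(x-a)(y-x)+t(y-x)^2,$$

so $x-a\in\partial^K_{1/2,\,2}h(x)$. We select $\xi_1^k=x^k$ and $\xi_2^k=x^k-1$.

(i) Let $K=[2,3]$. Then $2\le\eta_k\le3$ and $2\in\Omega$. Theorem 3.1 applies with arbitrary weights, $\rho_k=\frac12$ and $\alpha_k=1/\sqrt{k+1}$, although these stepsizes violate (C3).

(ii) Let $K=[0,1]$. Here $f_1$ is strictly increasing and $f_2$ is strictly decreasing, so every point is efficient and (A2) holds trivially. Take

$$x^0=\tfrac12,\qquad\rho_k=\tfrac12,\qquad\alpha_k=\tfrac1{k+2},\qquad(\lambda_1^k,\lambda_2^k)=(1-p_k,p_k),\quad p_k\in\{\tfrac14,\tfrac34\}.$$

Then $\frac12\le\eta_k\le1$, and (C3) holds with $M=1$ and $\delta=\frac14$. Since $g^k=(x^k-p_k)/\eta_k$ and $\alpha_k\le\eta_k$, the point $x^k-\alpha_kg^k$ lies between $x^k$ and $p_k$. The projection is therefore inactive, and

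$$x^{k+1}-p_k=\Big(1-\frac{\alpha_k}{2\eta_k}\Big)(x^k-p_k).$$

The iterates remain in $[\frac14,\frac34]$, so neither selected subgradient vanishes. Because $\sum_k\alpha_k=+\infty$, holding $p_k$ at a fixed value from any index onward drives $x^k$ to that value. We may thus use $p_k=\frac14$ until $x^k<\frac13$, then $p_k=\frac34$ until $x^k>\frac23$, and repeat indefinitely. The resulting sequence does not converge, and $\Omega=\emptyset$ by Theorem 3.1.

## 5. Conclusions

When $\Omega\ne\emptyset$ and the selected strong subgradients are bounded, the convergence of the method of [6] to an efficient point follows from the definition of the strong subdifferential and the contraction (3.2). The parameters need only satisfy $\alpha_k\to0$ and $\sum_k\rho_k\alpha_k=+\infty$. By Example 4.2(ii), a convergence theorem covering $\Omega=\emptyset$ would need further restrictions, for instance on the choice of the weights.
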